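# Coinduction without Choice in Higher-order Logic and Set Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy lists and infinite trees can be constructed without the axioms of Choice and Replacement. Countably branching processes cannot. If ZF is consistent, it has a model in which no set of countable rank can encode its own countable subsets. Higher-order logic (HOL) without Choice therefore cannot construct an inductive or coinductive type that recurs through the countable powerset.

Replacement can serve instead of Choice for such types. ZF proves that a bounded functor has a final coalgebra provided each of its elements has a least support. In Gitik's model of ZF this condition is exact: a bounded functor $F$ has least supports if and only if $L\times F$ has a final coalgebra for every set $L$. Assuming the consistency of a proper class of strongly compact cardinals, ZF does not prove the final coalgebra theorem for bounded functors.

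**Key words.** Higher-order logic, coinduction, final coalgebras, Axiom of Choice, Replacement

# 1 Introduction

A coinductive type is a final coalgebra for a functor. The existence of maps into it is corecursion, and their uniqueness is coinduction. Dually, an inductive type is an initial algebra. A theorem prover that admits no new axioms must construct these objects from the types it already has.

Paulson [15] did so in HOL by building one universe of trees, closed under the constructors, and taking least and greatest fixedpoints inside it. His construction needs no more than definite descriptions, and HOL has no Replacement axiom. He carried the method over to ZF [16], observing that it leaves out Aczel's models of concurrency. There the successors of a state form a set rather than an indexed family.

Later work covers such models using Choice. Aczel and Mendler [1] obtained final coalgebras that may be proper classes. Barr [3] showed that for a bounded functor the final coalgebra is a set. Traytel, Popescu and Blanchette [22] constructed initial algebras and final coalgebras in HOL, with Choice, for *bounded natural functors*. These underlie Isabelle's data types and include the countable powerset.

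How much of this theory can be had from Paulson's modest assumptions? This paper gives three answers.

- If ZF is consistent, then without Choice neither HOL nor Zermelo set theory can construct a universe closed under countable sets (Theorem 7 and Corollary 8). This rules out every encoding.
- ZF proves that every bounded functor with least supports, and so every bounded natural functor, has a final coalgebra (Theorem 12). For bounded natural functors, either Choice or Replacement suffices, but they cannot both be dropped.
- In Gitik's model [7], least supports are necessary as well as sufficient for a bounded functor to have final coalgebras over all label sets (Theorem 17 and Lemma 18). Barr's theorem is therefore unprovable in ZF, relative to large cardinals. Some large cardinal assumption is unavoidable here.

The closest earlier results concern inductive types. Jech [12], Holmes [11] and Swan [21] constructed hereditarily small sets and related initial algebras in ZF. Blass [4] found an equational theory with no initial algebra in Gitik's model.

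The paper proceeds as follows. §2 introduces supports and a criterion for the existence of final coalgebras. §3 treats countable branching in HOL. §4 constructs final coalgebras in ZF, while §5 treats functors without least supports. §6 concludes and compares the results with related work.

# 2 Functors without Choice

## 2.1 The two logics

Let $\mathrm{HOL}^-$ be classical higher-order logic with extensionality, infinity, ML-style polymorphism and type definitions, but with definite descriptions in place of Hilbert's $\epsilon$. Its sets are subsets of types. A functor on sets is given by polymorphic definitions in $\mathrm{HOL}^-$, and by formulae with parameters in ZF.

A *coalgebra* for $F$ is a set $X$ with a map $c:X\to FX$. A homomorphism from $(X,c)$ to $(Y,d)$ is a map $h$ such that $d\circ h=Fh\circ c$. Algebras are dual. Carriers are always sets, never proper classes. By Lambek's lemma, the structure map of a final coalgebra or an initial algebra is a bijection.

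A set is *countable* if it injects into $\omega$. The countable subsets of $X$ form the set $\mathcal P_cX$. This is a functor, acting on maps by the image operation $f[S]$. *Almost all* means all but finitely many.

## 2.2 Supports

A set $S\subseteq X$ *supports* $t\in FX$ if $Ff\,t=Fg\,t$ whenever $f,g:X\to Y$ agree on $S$. The following facts are standard [9] and do not need Choice.

**Lemma 1**

(a) The supports of $t\in FX$ include $X$ and are closed under supersets and finite intersections.

(b) If $S$ supports $t$, then $f[S]$ supports $Ff\,t$.

(c) Let $X\ne\emptyset$ and let $S$ support $s,t\in FX$. Suppose $f:X\to Y$ and $g:X\to Z$ are such that $fu=fv$ implies $gu=gv$ for $u,v\in S$. Then $Ff\,s=Ff\,t$ implies $Fg\,s=Fg\,t$.

**Proof** In (a), only intersections need an argument. Let $S$ and $T$ support $t$, and let $f,g$ agree on $S\cap T$. Take $h$ to be $f$ on $S$ and $g$ elsewhere. It agrees with $g$ on $T$, so $Ff\,t=Fh\,t=Fg\,t$. Part (b) follows from functoriality. For (c), since $Z\neq\emptyset$ there is $h:Y\to Z$ such that $h\circ f$ agrees with $g$ on $S$. Apply $Fh$ to the given equation. ∎

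The functor *has least supports* if every $t$ has a least support, written $\operatorname{supp}t$. Apart from the behaviour of $F$ at the empty set, this says that $F$ preserves arbitrary intersections. The functor is *bounded* by a set $A$ if every $t$ has a support that is the image of a subset of $A$. Under Choice this is the usual notion of a bounded, or accessible, functor.

A bounded natural functor [22] comes with a natural transformation $\mathtt{set}$ into the powerset functor, such that $\mathtt{set}\,t$ supports $t$ and has bounded size. This support is least. Indeed, if $S$ supports $t$, apply naturality to the constant map $0$ and to the characteristic function of $X\setminus S$. The two maps give $\mathtt{set}\,t$ the same image, so $\mathtt{set}\,t\subseteq S$.

## 2.3 Observations

To build a final coalgebra, it suffices to record the behaviour of every state in one fixed set. The criterion is a form of Goldblatt's [8]. Its proof works in both logics.

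**Lemma 2** Let $U$ be a set, and suppose each coalgebra $(X,c)$ is assigned a map $o_c:X\to U$ such that

(a) $o_d\circ h=o_c$ for every homomorphism $h:(X,c)\to(Y,d)$;

(b) $o_cx=o_cy$ implies $Fo_c(cx)=Fo_c(cy)$.

Then $F$ has a final coalgebra.

**Proof** Factor $o_c$ as a surjection $q:X\to Y$ followed by an inclusion $i:Y\to U$. If $X\ne\emptyset$, then $i$ has a left inverse, so $Fi$ is injective. By (b), the equation $c'(qx)=Fq(cx)$ then defines a coalgebra on $Y$ that makes $q$ a homomorphism. For empty $X$ this is trivial. By (a), $o_{c'}=i$. Call $(Y,c')$ the image of $(X,c)$.

Let $W$ be the disjoint sum of all coalgebras whose carriers are subsets of $U$, and let $(Z,\zeta)$ be its image. Every coalgebra maps to its own image, thence to $W$ and thence to $Z$. Any homomorphism $h:(X,c)\to(Z,\zeta)$ satisfies $o_\zeta\circ h=o_c$. Since $o_\zeta$ is an inclusion, $h$ is unique. ∎

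## 2.4 Functors with a take-lemma

Paulson's take-lemma says that an infinite tree is determined by its finite parts. Say that $F$ has the *take property* if the following holds for nonempty $X$. Whenever the kernels of a nonempty family of maps $p_i:X\to Y_i$ are directed downwards and intersect in equality, the maps $Fp_i$ are jointly injective.

Polynomial functors of any arity have this property. So do functors whose elements have finite supports: some $p_i$ is injective on a common finite support, and Lemma 1(c) applies. The property passes to arbitrary products. It therefore holds for $(\mathcal P_{\rm fin}X)^L$, whose coalgebras are the image-finite labelled transition systems.

**Proposition 3** ($\mathrm{HOL}^-$) A functor with the take property has a final coalgebra.

**Proof** We use the familiar method of modal tests. A *test* is a finite tree $(\nu_1,\dots,\nu_n;w)$, where $n\ge0$, the $\nu_i$ are tests and $w\in F(2^n)$. Such trees form a set [15, §5]. Given $(X,c)$, define $[\![\nu]\!]:X\to2$ by recursion:

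$$[\![(\nu_1,\dots,\nu_n;w)]\!]\,x=1\iff F\langle[\![\nu_1]\!],\dots,[\![\nu_n]\!]\rangle(cx)=w.$$

Let $U$ be the powerset of the set of tests, and let $o_cx$ be the set of tests that $x$ passes. Condition (a) of Lemma 2 holds by induction on tests.

Suppose $o_cx=o_cy$. Given $\nu_1,\dots,\nu_n$, let $p:U\to2^n$ record membership of these tests, and put $w=F(p\circ o_c)(cx)$. Then $x$ passes $(\nu_1,\dots,\nu_n;w)$, so $y$ does too. Thus every such $Fp$ identifies $Fo_c(cx)$ with $Fo_c(cy)$. The take property yields (b). ∎

# 3 Countable branching in HOL

A set is *hereditarily countable* if it and all members of its transitive closure are countable. An injection $j:\mathcal P_cX\to X$ encodes all these sets in $X$, by the recursion

$$J(x)=j(J[x]).\tag{1}$$

The map $J$ is injective, by $\in$-induction. With Choice, one may take $X$ to be the real numbers.

We shall construct pairs of hereditarily countable sets that cannot be given distinct codes of low rank. The simplest pair starts from a sequence of bits. Its finite modifications form one countable set, and those of its complement form another. Flipping finitely many bits fixes both sets, while flipping almost all bits exchanges them. The pair now behaves like a bit, so the construction can be repeated.

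## 3.1 A forest and its group

Work in a countable transitive model $M$ of ZFC. For $0<\eta<\omega_1$, choose ordinals $\eta[n]<\eta$ for $n<\omega$. They all equal $\eta-1$ if $\eta$ is a successor, and they increase to $\eta$ if it is a limit.

The forest $T$ has one root of each *height* $\eta<\omega_1$. A node $s$ of height $\eta>0$ has children $s{\cdot}n$, of height $\eta[n]$, for $n<\omega$. Nodes of height $0$ are leaves. Each node is reached from a root by a unique finite path. Note that

$$\text{a node of height}>\alpha+1\text{ has only finitely many children of height}\le\alpha.\tag{2}$$

Let $\mathcal G$ consist of the maps $g:T\to\mathbb Z/2$ such that, at each node $s$ other than a leaf,

$$g(s{\cdot}n)=g(s)\quad\text{for almost all }n.\tag{3}$$

It is an abelian group under pointwise addition. For a finite set $E$ of nodes, let $C(E)$ consist of the members of $E$ and their children. Put

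$$\mathcal G_E=\{g\in\mathcal G\mid g\text{ vanishes on }C(E)\}.$$

**Lemma 4** Let $E$ be finite, and let $D$ consist of $C(E)$ and finitely many other nodes. If $\varphi:D\to\mathbb Z/2$ satisfies (3) at the non-leaves of $E$, then it extends to a member of $\mathcal G$.

**Proof** Define $g$ from the roots downwards. On $D$, use $\varphi$. At any other node copy the parent's value, or use $0$ at a root. Condition (3) holds on $E$ by assumption. If $s\notin E$, only finitely many children of $s$ lie in $D$, and the rest copy $g(s)$. ∎

## 3.2 The symmetric model

Let $\mathbb P$ be the forcing whose conditions are finite partial maps from the leaves to $\mathbb Z/2$. It has the countable chain condition, so it preserves $\omega_1$. A generic filter assigns a bit $r(s)$ to each leaf $s$. The group acts on conditions by $(gp)(s)=p(s)+g(s)$, and hence on names.

A name is *symmetric* if some $\mathcal G_E$ fixes it. These subgroups generate a normal filter, since $\mathcal G$ is abelian. The values of the hereditarily symmetric names therefore form a transitive model $N$ of ZF [13, Chapter 15]. We use the symmetry lemma: if $p$ forces a statement about $N$ and some such names, then $gp$ forces it about their images under $g$.

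For each node $s$ and $i\in\mathbb Z/2$, define $x_s^i$ by recursion on height. At a leaf, $x_s^i$ is the bit $r(s)+i$. At other nodes put

$$y_s^\varepsilon=\langle x_{s\cdot n}^{\varepsilon(n)}\mid n<\omega\rangle,\qquad x_s^i=\{y_s^\varepsilon\mid\varepsilon\in2^\omega,\ \varepsilon(n)=i\text{ for almost all }n\}.$$

These definitions give canonical names $\dot x_s^i$ and $\dot y_s^\varepsilon$.

**Lemma 5** The sets $x_s^0$ and $x_s^1$ are distinct, belong to $N$ and are hereditarily countable there. For $g\in\mathcal G$,

$$g\dot x_s^i=\dot x_s^{\,i+g(s)}.\tag{4}$$

**Proof** Use induction on height. At a leaf, take $\dot x_s^i=\{(p,\check0)\mid p(s)+i=1\}$. The claims are then immediate.

At any other node, the induction hypothesis gives $g\dot y_s^\varepsilon=\dot y_s^{\varepsilon'}$, where $\varepsilon'(n)=\varepsilon(n)+g(s{\cdot}n)$. By (3), the map $\varepsilon\mapsto\varepsilon'$ is a bijection from the sequences with eventual value $i$ to those with eventual value $i+g(s)$. This proves (4).

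The group $\mathcal G_{\{s\}}$ fixes $\dot x_s^i$ and every $\dot y_s^\varepsilon$, so these names are hereditarily symmetric. It also fixes the canonical name for the map $\varepsilon\mapsto y_s^\varepsilon$ on eventually constant sequences. Hence $x_s^i$ is countable in $N$. Its members are $\omega$-sequences of hereditarily countable sets. Finally, $\varepsilon\mapsto y_s^\varepsilon$ is injective by the induction hypothesis, so $x_s^0$ and $x_s^1$ are disjoint and nonempty. ∎

## 3.3 Sets of low rank

Say that a name or condition has *level at most $\alpha$* if it is fixed by $\mathcal G_E$ for some finite set $E$ of nodes of height at most $\alpha$. A condition $p$ has level $0$, since $\mathcal G_{\operatorname{dom}p}$ fixes it. The main lemma says that each application of the powerset raises the level by at most one.

**Lemma 6** For $\alpha<\omega_1$, every $x\in N$ of rank at most $\alpha$ has a hereditarily symmetric name of level at most $\alpha+1$.

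**Proof** In $M$, define $W_\alpha$ recursively as the set of names of level at most $\alpha+1$ that are subsets of $\mathbb P\times W_{<\alpha}$. Here $W_{<\alpha}=\bigcup_{\beta<\alpha}W_\beta$. These names are hereditarily symmetric. Each $W_\alpha$ is closed under $\mathcal G$, because the group is abelian. We show by induction on $\alpha$ that $x$ has a name in $W_\alpha$.

Take a hereditarily symmetric name $\dot x$ for $x$, fixed by $\mathcal G_E$. Put

$$\dot v=\{(p,\dot z)\in\mathbb P\times W_{<\alpha}\mid p\Vdash\dot z\in\dot x\}.$$

By the induction hypothesis, $\dot v$ also names $x$. By the symmetry lemma, $\mathcal G_E$ fixes $\dot v$. We must remove the high nodes from $E$.

Let $E'$ contain the nodes of $E$ of height at most $\alpha+1$. For each other node of $E$, add its children of height at most $\alpha$. By (2), $E'$ is finite. We show that every $g\in\mathcal G_{E'}$ fixes $\dot v$. Observe that $g$ vanishes at all nodes of $C(E)$ of height at most $\alpha$.

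Let $(p,\dot z)\in\dot v$. Both $p$ and $\dot z$ are fixed by some $\mathcal G_{E''}$, where the nodes of $E''$ have height at most $\alpha$. Define $\varphi$ to be $g$ on $C(E'')$ and $0$ on $C(E)$. The two clauses agree on the overlap, since the nodes of $C(E'')$ have height at most $\alpha$. Moreover, $\varphi$ satisfies (3) on $E\cup E''$. Lemma 4 extends it to some $g'\in\mathcal G$.

Now $g'\in\mathcal G_E$ and $g-g'\in\mathcal G_{E''}$. Consequently

$$(gp,g\dot z)=(g'p,g'\dot z)\in\dot v.$$

Thus $g\dot v\subseteq\dot v$. Since $g$ is its own inverse, $g\dot v=\dot v$. ∎

## 3.4 There is no universe

**Theorem 7** In $N$, no set $X$ of countable rank admits an injection $\mathcal P_cX\to X$.

**Proof** Suppose $j$ is such an injection, and let $J$ be given by (1) in $N$. Choose $\alpha<\omega_1$ above the ranks of $X$ and $j$. Let $s$ be a node of height $\alpha+2$, and put $z=J(x_s^0)\in X$.

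By Lemma 6, the sets $X$, $j$ and $z$ have names $\dot X$, $\dot\jmath$ and $\dot z$ of level at most $\alpha+1$. Some $p$ in the generic filter forces that, in the symmetric model, $\dot\jmath:\mathcal P_c\dot X\to\dot X$ is injective and its coding (1) sends $\dot x_s^0$ to $\dot z$.

Choose a finite set $E$ of nodes of height at most $\alpha+1$ such that $\mathcal G_E$ fixes $p$ and these three names. Then $s\notin C(E)$, so Lemma 4 supplies $g\in\mathcal G_E$ with $g(s)=1$. By (4) and the symmetry lemma, $p$ forces that the same coding sends $\dot x_s^1$ to $\dot z$. Hence $J(x_s^0)=J(x_s^1)$, contradicting Lemma 5 and the injectivity of $J$. ∎

As usual, the forcing argument gives a consistency result relative to ZF.

**Corollary 8** If ZF is consistent, then neither $\mathrm{HOL}^-$, at any type, nor Zermelo set theory without Choice proves that some set $X$ admits an injection $\mathcal P_cX\to X$. Neither theory can construct an initial algebra or a final coalgebra for $\mathcal P_c$.

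**Proof** The set $V_{\omega+\omega}$ of $N$ satisfies Zermelo set theory. It also interprets $\mathrm{HOL}^-$. Take $\omega$ for the individuals, use the function spaces of $N$, and interpret defined types by their representing subsets. Instantiate type variables by the individuals. For descriptions, fix externally a default element of each closed type.

All sets in these models have countable rank, and the models agree with $N$ about countability and injections. Apply Theorem 7, and then Lambek's lemma. ∎

The corollary extends to any functor $F$ for which $\mathcal P_cX$ provably injects into $FX$. One example is $\mathcal P_c(L\times X)$ with $L\ne\emptyset$, the functor of countably branching processes. Another is $1+X^\omega/\mathrm{Sym}(\omega)$, the functor of unordered countably branching trees. For the latter, represent a nonempty countable set by the enumerations that list each member infinitely often.

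# 4 Final coalgebras in ZF

Replacement lets us continue observing a state past all finite depths. The difficulty is to know when to stop. The usual argument stops at a large regular cardinal, but ZF does not prove that one exists [7].

## 4.1 Transfinite observations

We use a variant of the final sequence of a functor [3, 23]. For a coalgebra $(X,c)$, define sets $U_\alpha$ and maps $o_\alpha:X\to U_\alpha$ by

$$U_\alpha=\prod_{\beta<\alpha}FU_\beta,\qquad o_\alpha x=\langle Fo_\beta(cx)\mid\beta<\alpha\rangle.$$

The sets $U_\alpha$ depend only on $F$. By induction, each $o_\alpha$ satisfies condition (a) of Lemma 2.

Let $\delta(x,y)$ be the least $\beta$ such that $Fo_\beta(cx)\ne Fo_\beta(cy)$, or $\infty$ if there is none. Then

$$o_\alpha x=o_\alpha y\iff\delta(x,y)\ge\alpha.\tag{5}$$

So $o_\kappa$ satisfies condition (b) provided $\delta$ never takes the value $\kappa$.

**Lemma 9** Let $\beta<\delta(x,y)=\alpha<\infty$, and let $S$ support both $cx$ and $cy$. Then $\beta\le\delta(u,v)<\alpha$ for some $u,v\in S$.

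**Proof** Otherwise, by (5), $o_\beta u=o_\beta v$ implies $o_\alpha u=o_\alpha v$ for $u,v\in S$. Since $\beta<\delta(x,y)$, we have $Fo_\beta(cx)=Fo_\beta(cy)$. Lemma 1(c) gives $Fo_\alpha(cx)=Fo_\alpha(cy)$, contradicting $\delta(x,y)=\alpha$. ∎

## 4.2 A bound on the depth

Let $F$ be bounded by $A$. By Hartogs' theorem, applied to the powerset of $(A+A)^2$, there is an infinite initial ordinal $\theta$ that is not the image of any subset of $(A+A)^2$. If a set of ordinals is such an image, its order type is less than $\theta$.

The next lemma adapts Jech's counting argument [12], as generalized by Holmes [11] and Swan [21]. They count the ranks of well-founded objects. Here the states need not be well-founded, and we count the depths at which pairs of states separate.

**Lemma 10** If $F$ is bounded by $A$ and has least supports, then every ordinal value of $\delta$ is less than $\theta^+$.

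**Proof** For a pair $p=(x,y)$, put

$$S_p=(\operatorname{supp}(cx)\cup\operatorname{supp}(cy))^2.$$

This is the image of a subset of $(A+A)^2$. Call its members the successors of $p$. By Lemma 9 and induction on $\delta(p)$, if $\beta\le\delta(p)<\infty$, then $\beta=\delta(q)$ for some $q$ reachable from $p$ in finitely many successor steps.

Define partial ordinal-valued maps $e_n$ on $X^2\times\theta^n$. Let $e_0(p,\langle\rangle)=\delta(p)$ when $\delta(p)<\infty$. Let $e_{n+1}(p,\sigma^\frown\xi)$ be the $\xi$-th member, if there is one, of

$$\{e_n(q,\sigma)\mid q\in S_p\text{ and }e_n(q,\sigma)\text{ is defined}\}.$$

This set has order type less than $\theta$, so all its members are listed. By induction on $n$, the range of $e_n(p,-)$ consists of the ordinal values of $\delta$ at pairs reachable from $p$ in exactly $n$ steps.

If $\delta(p)<\infty$, every ordinal up to $\delta(p)$ therefore lies in the range of a single partial map on $\theta^{<\omega}$. That set is well-orderable, of cardinality $\theta$. Hence $\delta(p)<\theta^+$. ∎

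## 4.3 The existence theorem

An initial algebra can be found inside the final coalgebra as a least fixedpoint.

**Lemma 11** If $F$ has least supports and there is an injection $j:FX\to X$, then $F$ has an initial algebra.

**Proof** If $F\emptyset=\emptyset$, the empty algebra is initial. Otherwise every $FY$ is nonempty, and so is every algebra.

Write $i_S:S\to X$ for an inclusion. Let $I$ be the least fixedpoint of the monotone operator $S\mapsto(j\circ Fi_S)[FS]$. As $I\ne\emptyset$, the map $Fi_I$ is injective. Thus $j\circ Fi_I$ gives a bijection $a:FI\to I$.

Put $u\prec z$ if $u\in\operatorname{supp}(a^{-1}z)$. By Lemma 1(b), the well-founded part of $\prec$ is closed under the operator. It is therefore all of $I$.

Given an algebra $b:FB\to B$, fix $b_0\in B$. Define $hz=b(Fh_z(a^{-1}z))$ by well-founded recursion, where $h_z$ is $h$ on the predecessors of $z$ and $b_0$ elsewhere. Since $h_z$ and $h$ agree on a support of $a^{-1}z$, the map $h$ is a homomorphism. Uniqueness follows by $\prec$-induction. ∎

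**Theorem 12** (ZF) Every bounded functor with least supports has a final coalgebra and an initial algebra.

**Proof** By Lemma 10, the maps $o_{\theta^+}$ satisfy Lemma 2. This gives a final coalgebra. Apply Lemma 11 to the inverse of its structure map. ∎

For comparison, the classical argument takes the following form.

**Proposition 13** (ZF) If there are arbitrarily large regular cardinals, every bounded functor has a final coalgebra.

**Proof** Take a regular $\kappa\ge\theta$ and suppose $\delta(x,y)=\kappa$. Let $S$ be a common support of $cx$ and $cy$ that is the image of a subset of $A+A$. By Lemma 9, the values of $\delta$ on $S^2$ that lie below $\kappa$ are cofinal in $\kappa$. Their order type is less than $\theta$, a contradiction. So Lemma 2 applies to $o_\kappa$. ∎

# 5 Functors without least supports

## 5.1 Streams up to finite changes

The *germ* of a sequence is the set of sequences, with the same codomain, that agree with it at almost all positions. Let $QX$ be the set of germs of sequences $\omega\to X$. This functor is bounded by $\omega$. It lacks least supports: the germ of the identity on $\omega$ is supported by every cofinite set, but not by $\emptyset$.

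Consider the following principle.

> **(G)** For every ordinal $\lambda$ there is a sequence $\langle\Gamma_\alpha\mid0<\alpha<\lambda\rangle$ with $\Gamma_\alpha\in Q\alpha$, such that whenever $g\in\Gamma_\alpha$ and $\gamma<\alpha$, we have $g(n)\ge\gamma$ for almost all $n$.

At a successor $\alpha$, the germ is that of the constant sequence $\alpha-1$. At limits, (G) selects cofinal sequences, but only up to finite changes. Its consistency is shown in §5.3.

**Example 14** Under (G), the functor $1+Q$ has no initial algebra and $2\times Q$ has no final coalgebra.

**Proof** Suppose $j:1+QX\to X$ is injective. Given $\lambda$, define $x_\alpha$ for $\alpha<\lambda$ by

$$x_0=j(\mathtt{Inl}\,()),\qquad x_\alpha=j(\mathtt{Inr}(\text{the germ of }n\mapsto x_{g(n)}))\quad(g\in\Gamma_\alpha).$$

The result does not depend on $g$. If $0<\alpha'<\alpha$ and $g'\in\Gamma_{\alpha'}$, then $g(n)\ge\alpha'>g'(n)$ for almost all $n$. By induction the $x_\alpha$ are distinct. So every ordinal injects into $X$, contradicting Hartogs' theorem.

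An initial algebra for $1+Q$ would supply such a $j$. A final coalgebra $X\cong2\times QX$ would be nonempty, because a one-point coalgebra exists. Then $1+QX$ would again inject into $X$. ∎

## 5.2 The general case

The same obstruction arises whenever supports are not closed under countable intersections.

**Lemma 15** Assume (G). Let $t\in FD$ have supports $D=S_0\supseteq S_1\supseteq\cdots$ whose intersection $K$ is not a support. Let $B$ be the set of finite lists over $D$. Then no set $X$ admits an injection $j:B+FX\to X$.

**Proof** For $a\in D\setminus K$, let $\ell(a)$ be the greatest $n$ such that $a\in S_n$. Fix $\lambda$ and a sequence as in (G). For $b\in B$ and $g\in\Gamma_\alpha$, define $k_{b,g}:D\to B\times\alpha$ by

$$k_{b,g}(a)=\begin{cases}(\mathtt{Cons}\;a\;b,\ g(\ell(a)))&\text{if }a\notin K,\\([a],\ 0)&\text{if }a\in K.\end{cases}$$

Suppose $j$ exists. Define $u:B\times\lambda\to X$ by recursion on the ordinal:

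$$u(b,0)=j(\mathtt{Inl}\,b),\qquad u(b,\alpha)=j(\mathtt{Inr}(F(u\circ k_{b,g})\,t))\quad(g\in\Gamma_\alpha).$$

If $g$ and $g'$ agree from position $m$ onwards, then $k_{b,g}$ and $k_{b,g'}$ agree on the support $S_m$. So $u$ does not depend on the representatives.

We prove by induction that $u$ is injective. It is injective on $B\times\{0\}$, and its values there differ from all later ones. Suppose it is injective on $B\times\alpha$, and consider distinct pairs $(b,\alpha)$ and $(b',\alpha')$ with $0<\alpha'\le\alpha$. Take $g\in\Gamma_\alpha$ and $g'\in\Gamma_{\alpha'}$. Either $b\ne b'$ or $\alpha'<\alpha$, so there is $m$ such that

$$(b,g(n))\ne(b',g'(n))\quad\text{for all }n\ge m.$$

Write $k=k_{b,g}$ and $k'=k_{b',g'}$. Each records its argument at the head of a list, so each is injective. Moreover, for $a,a'\in S_m$, the equation $k(a)=k'(a')$ implies $a=a'\in K$.

As $K$ is not a support, there are $f,f':D\to Y$ that agree on $K$ and satisfy $Ff\,t\ne Ff'\,t$. In particular $Y\ne\emptyset$. By the previous paragraph and the induction hypothesis, there is $h:X\to Y$ such that

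$$h\circ u\circ k=f\quad\text{and}\quad h\circ u\circ k'=f'\qquad\text{on }S_m.$$

Since $S_m$ supports $t$, the map $Fh$ sends $F(u\circ k)\,t$ and $F(u\circ k')\,t$ to the distinct elements $Ff\,t$ and $Ff'\,t$. Hence $u(b,\alpha)\ne u(b',\alpha')$.

Thus $u([\,],-)$ injects $\lambda$ into $X$. As $\lambda$ was arbitrary, this contradicts Hartogs' theorem. ∎

A second principle reduces arbitrary intersections to countable ones.

> **(W)** Every set is the union of a well-ordered family of well-orderable sets.

**Lemma 16** Assume (G) and (W). If the supports of $t$ are closed under countable intersections, then $t$ has a least support.

**Proof** Let $\mathcal I$ consist of the complements of supports. It is closed under subsets and countable unions. By induction on $\alpha$, it is closed under unions of sequences $\langle I_\gamma\mid\gamma<\alpha\rangle$. At a limit, take one $g\in\Gamma_\alpha$ and write the union as $\bigcup_n\bigcup_{\gamma<g(n)}I_\gamma$.

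Every singleton subset of $\bigcup\mathcal I$ belongs to $\mathcal I$. Hence so does every well-orderable subset and, by (W), so does $\bigcup\mathcal I$ itself. Its complement is the least support. ∎

**Theorem 17** (ZF) Assume (G) and (W). For a bounded functor $F$, the following are equivalent:

1. $F$ has least supports.
2. $L\times F$ has a final coalgebra for every set $L$.
3. $L+F$ has an initial algebra for every set $L$.

**Proof** Both $L\times F$ and $L+F$ inherit boundedness and least supports. So 1 implies 2 and 3 by Theorem 12.

Suppose $t\in FD$ has no least support. By Lemmas 16 and 1(a), the hypotheses of Lemma 15 hold. Lambek's lemma then refutes 3 for $L=B$.

Now let $L=B+\{*\}$, and suppose $X\cong L\times FX$ is a final coalgebra. Since $FD\ne\emptyset$, also $F1\ne\emptyset$, and a one-point coalgebra exists. Thus $X$ and $FX$ are nonempty. Fix $w\in FX$. The maps $b\mapsto(b,w)$ and $v\mapsto(*,v)$ inject $B+FX$ into $L\times FX\cong X$, contradicting Lemma 15. ∎

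## 5.3 Gitik's model

In Gitik's model every limit ordinal has cofinality $\omega$. Principle (G) asks in addition for a simultaneous selection of germs. To obtain it we use the following features of his construction [7]; Schürz [19] gives an exposition.

- The ground model $M$ satisfies ZFC and has a proper class of strongly compact cardinals. For each uncountable regular $\kappa$ of $M$, a class forcing adds an injective sequence $g_\kappa:\omega\to\kappa$ with unbounded range.
- A symmetry $\pi$ consists of permutations $\pi_\kappa$ of the regular cardinals $\kappa$. Each is *finitary*, meaning that it moves only finitely many ordinals, and almost all are the identity. It acts by applying $\pi_\kappa$ to the values of $g_\kappa$.
- For a finite set $e$ of regular cardinals, $H_e$ is the normal subgroup of symmetries with $\pi_\kappa=\mathrm{id}$ for all $\kappa\in e$. A name is symmetric if some $H_e$ fixes it.

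Gitik proves that the values of the hereditarily symmetric names form a model $N_G$ of ZF.

**Lemma 18** The model $N_G$ satisfies (G) and (W).

**Proof** For uncountable regular $\kappa$ of $M$, put

$$O_\kappa=\{\sigma\circ g_\kappa\mid\sigma\text{ is a finitary permutation of }\kappa\}.$$

The canonical name of each $\sigma\circ g_\kappa$ is fixed by $H_e$ whenever $\kappa\in e$. Every symmetry permutes these names among themselves. So for each $\lambda$, every symmetry fixes the canonical name of $\langle O_\kappa\mid\kappa<\lambda\rangle$, and this sequence belongs to $N_G$. Because $g_\kappa$ is injective, all members of $O_\kappa$ have the same germ.

In $M$, choose for each limit $\alpha<\lambda$ an increasing cofinal map $c_\alpha:\kappa\to\alpha$, where $\kappa=\operatorname{cf}^M\alpha$. Put $O_\omega=\{\mathrm{id}\}$. For $g\in O_\kappa$, the sequence

$$n\mapsto\max_{m\le n}c_\alpha(g(m))$$

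is nondecreasing and unbounded in $\alpha$. Its germ is independent of $g$, since any finitely many initial values are eventually exceeded. Call this germ $\Gamma_\alpha$. With the constant germs at successors, this proves (G).

For (W), let $\dot x$ be a hereditarily symmetric name for $x$, fixed by $H_{e_0}$. Let $D_e$ be the set of names that occur as members in $\dot x$ and are fixed by $H_e$. In $M$, take a well-ordered set of indices $e$ such that the $D_e$ cover all the names occurring as members in $\dot x$. Let $Y_e$ be the set of values of names in $D_e$.

Since $H_e$ is normal, $H_{e_0}$ permutes each $D_e$. Hence the family $\langle Y_e\rangle$ belongs to $N_G$. An enumeration of $D_e$ in $M$ gives a name, fixed by $H_e$, for a map from an ordinal onto $Y_e$. So each $Y_e$ is well-orderable in $N_G$, and $x=\bigcup_e(x\cap Y_e)$. ∎

Combining this lemma with Example 14 gives the independence result.

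**Corollary 19** If ZFC with a proper class of strongly compact cardinals is consistent, then ZF proves neither that every bounded functor has a final coalgebra nor that every bounded functor has an initial algebra. The functors $2\times Q$ and $1+Q$ are the respective counterexamples.

By Proposition 13, a bounded functor can lack a final coalgebra only if all sufficiently large cardinals are singular. Even two consecutive singular cardinals imply that $0^\#$ exists, by Jensen's covering theorem; see Schindler [18]. So the consistency of ZF alone would not suffice for this failure.

# 6 Conclusions

Paulson's assumptions suffice for functors with a take-lemma, including those of image-finite processes. They do not suffice for countable branching, where a construction without Choice may need uncountably many iterations of the powerset. Replacement supplies final coalgebras for all bounded functors with least supports. In Gitik's model, no other bounded functor has them over every label set.

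The initial algebra half of Theorem 12 is essentially known. Jech [12] proved in ZF that the hereditarily countable sets form a set. Holmes [11] allowed an arbitrary bound, and Swan [21] treated image-preserving equations, including those of unordered trees. Theorem 12 adds the final coalgebras. Corollary 8 shows that Jech's set and Swan's unordered trees cannot be obtained in Zermelo set theory, even up to isomorphism. Pitts and Steenkamp [17] take a different route to initial algebras, assuming a weak form of Choice.

The idea of using Gitik's model against free algebras is due to Blass [4]. His equations make an operation behave like the supremum of ordinals, so that any cofinal sequence gives the same result. The equations presenting a functor have just one operation on each side. Our argument therefore needs the selected germs of Lemma 18. It yields a particularly simple theory with no free algebra on one generator: a single $\omega$-ary operation that is independent of each individual argument.

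The bit-flipping symmetries of §3 go back to Feferman [5]. Monro [14] and Shani [20] built symmetric models containing sets that cannot be coded at lower levels of the powerset hierarchy. Shani relates such models to the Borel hierarchies of Hjorth, Kechris and Louveau [10]. Theorem 7 requires the witnesses to remain hereditarily countable inside the symmetric model. The group defined by (3) achieves this at all countable heights at once.

Theorem provers differ in their use of supports. Isabelle's bounded natural functors require them, and Fürer et al. [6] study when quotients retain them. Avigad, Carneiro and Hudon [2] treat quotients of polynomial functors using chosen representatives instead. Theorem 17 and Lemma 18 show that, relative to large cardinals, a general construction in ZF cannot do without both least supports and further assumptions such as these representatives.

The proofs given here have not been mechanized. They also leave open an exact description of the functors that $\mathrm{HOL}^-$ can handle. Proposition 3 gives a sufficient condition, and Corollary 8 shows that boundedness and least supports are not enough.
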